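\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathscr{F}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Billingsley's example with estimated parameters]
{A Sharp Hardy Inequality and Billingsley's Example with Estimated Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Empirical distribution; innovation martingale; Khmaladze transform; Hardy's inequality.}
\subjclass{60F17, 62G30, 26D15, 60F10}

\begin{abstract}
Khmaladze's innovation transform of an empirical process is built from $d$ square integrable functions. We prove that the absolute value of its kernel defines an operator on $L^2$ of norm at most $2d$, and that $2d$ cannot be lowered. It follows that the transformed process converges in law to a Brownian motion, or a Brownian sheet, in the uniform metric on the whole space, with no condition on how fast the incomplete information matrices degenerate. With estimated parameters this holds for every regular family of densities on $\R^m$ for which these matrices are nonsingular, provided that a $\sqrt n$-consistent estimator is rounded to a grid of mesh of order $n^{-1/2}$. On the line, under Cram\'er-type smoothness, it holds for an unrounded $\sqrt n$-consistent root of the likelihood equation. For a known parameter we also obtain a finite-sample maximal inequality depending only on $d$ and, under an exponential moment condition, an exponential bound and moderate deviations on all of $[0,1]$.
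\end{abstract}
\maketitle

\section{\bf Introduction}
\label{sec-1}

Let $\xi_1,\dots,\xi_n$ be independent observations with a continuous distribution function $F$, and let $F_n$ be the empirical distribution function of the uniform variables $F(\xi_i)$. The process $\sqrt n\,[F_n(t)-t]$ converges in law to the Brownian bridge (Billingsley (1968), \cite[Theorem 16.4]{Bil}). Liptser (2009), \cite{Lip}, treats this example through the martingale
\begin{equation}\label{eq:M}
\mathbf M^n_t=\sqrt n\Big[F_n(t)-\int_0^t\frac{1-F_n(s)}{1-s}\,ds\Big].
\end{equation}
From it he derives the limit theorem, an exponential ``Kolmogorov bound'', and moderate deviations on intervals $[0,T]$, $T<1$. (The sharp exponential bound for $F_n$ is due to Massart (1990), \cite{Mas}.)

The main statistical use of the martingale approach is for composite hypotheses. Suppose that $F=F_\theta$ with an unknown $\theta\in\R^r$. After an estimator is substituted for $\theta$, the limit of the empirical process depends on the family (Durbin (1973), \cite{Dur}). Khmaladze (1981), \cite{Kh81}, found the right substitute for \eqref{eq:M}. Let $\dot\ell_\theta$ be the score, $d=r+1$, and
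$$
q(t)=\big(1,\dot\ell_\theta(F_\theta^{-1}(t))\big)\in\R^d,\qquad C_t=\int_t^1q(s)q(s)^\top ds .
$$
The $C_t$ are called the incomplete information matrices. Khmaladze's process is
\begin{equation}\label{eq:w}
w_n(t)=\sqrt n\Big[F_n(t)-\int_0^tq(s)^\top C_s^{-1}\int_{(s,1]}q(u)\,dF_n(u)\,ds\Big].
\end{equation}
We write $\widehat w_n$ for the same process computed at an estimator of $\theta$. Its limit should be a standard Brownian motion $W$ whatever the family. The method was extended to $\R^m$ by Khmaladze (1993), \cite{Kh93}, and is used for regression, time series and point processes; see \cite{STZ,KS,Bai,KK,BCL}.

There is a difficulty at $t=1$, where $C_t^{-1}$ blows up. For $d=1$, \eqref{eq:w} is \eqref{eq:M}, and Doob's inequality controls the tail. For $d\ge2$ the compensator in \eqref{eq:w} uses the values of observations that have not yet been reached, and that argument is lost. The direct estimate of the tail requires
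\begin{equation}\label{eq:rho}
\int_0^1\rho(t)\,dt<\infty,\qquad \rho(t)^2=q(t)^\top C_t^{-1}q(t).
\end{equation}
The limit theorems in the uniform metric that we know of stop at some $T<1$ (as in the regression versions \cite{STZ,KS}), or treat a particular family \cite{HK}, or restrict the behaviour of $q$ and $C_t^{-1}$ near $t=1$ (see \cite{Kh93,Bai,KK}). Such restrictions are not automatic: \eqref{eq:rho} fails for a mixture of a normal and a Cauchy law with unknown weight (Section \ref{sec-4.3}).

In this paper we show that no restriction of this kind is needed. The reason is that, for every square integrable $q$ with values in $\R^d$ and all $f,g\ge0$,
\begin{equation}\label{eq:H}
\iint_{s<u}f(s)\,\big|q(s)^\top C_s^{-1}q(u)\big|\,g(u)\,ds\,du\le 2d\,\|f\|\,\|g\|,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm and a pseudoinverse is used if $C_s$ is singular. The constant is the best possible for each $d$. For $d=1$ and $q\equiv1$ this is Hardy's inequality. Without the absolute value, the bound $2\|f\|\,\|g\|$ follows from Khmaladze's isometry, but it is the absolute value that controls sample paths.

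Our main application is
\begin{equation}\label{eq:main}
\big(\widehat w_n(t)\big)_{t\in[0,1]}\xrightarrow[n\to\infty]{\rm law}\big(W(t)\big)_{t\in[0,1]}\quad\text{in the uniform metric.}
\end{equation}
We prove it for every regular family of densities with nonsingular $C_t$, $t<1$, when a $\sqrt n$-consistent estimator is rounded to a grid of mesh $c/\sqrt n$. ``Regular'' means only that $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$. The same theorem covers observations in $\R^m$, function-indexed processes and local alternatives. On the line, under Cram\'er-type smoothness, we prove \eqref{eq:main} without rounding for any $\sqrt n$-consistent root of the likelihood equation. This needs a second idea: given the tail of the sample, the estimator still has a bounded density on the scale $n^{-1/2}$, so it is unlikely to select a value of $\theta$ at which the tail of \eqref{eq:w} is large.

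For a known parameter, \eqref{eq:H} gives, for every $n$ and every $q$ as above,
\begin{equation}\label{eq:K}
\E\sup_{t\in[T,1]}|w_n(t)-w_n(T)|^2\le 8(2d+1)^2(1-T),\qquad 0\le T<1 .
\end{equation}
Under an exponential moment condition we also get an exponential bound and moderate deviations for $w_n$ on all of $[0,1]$. We do not claim that the power of $d$ in \eqref{eq:K} is optimal.

For convolution kernels, \eqref{eq:H} reduces to a known fact of systems theory: the $L^1$ norm of an impulse response is at most twice the sum of the Hankel singular values; see Boyd and Doyle (1987), \cite{BD}, and Glover, Curtain and Partington (1988), \cite{GCP}. That argument factors the kernel at the midpoint of $[s,u]$. We have no translation invariance, and we replace the midpoint by a point that depends on $f$ and $g$. Our extremal example, with widely separated time scales, also comes from that theory. The isometry and the description of its range are due to Khmaladze, singular $C_t$ were treated by Tsigroshvili (1998), \cite{Ts}, and rounding an estimator is Le Cam's device.

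Section \ref{sec-2} contains the proof of \eqref{eq:H} and a functional central limit theorem. Section \ref{sec-3} deals with \eqref{eq:K} and the exponential bounds, and Section \ref{sec-4} with \eqref{eq:main}. The Appendix shows that $2d$ is sharp.

\section{\bf Hardy's inequality for the innovation transform}
\label{sec-2}

\subsection{The Transform}

Let $(E,\mu)$ be a probability space and let $\tau:E\to[0,1]$ be uniformly distributed under $\mu$. The function $\tau$ gives the order in which $E$ is scanned. Let $q\in L^2(\mu;\R^d)$, and let $V\subset L^2(\mu)$ be the span of its coordinates. With $C^+$ denoting the Moore--Penrose inverse, put
\begin{gather*}
C_t=\int_{\{\tau>t\}}qq^\top d\mu,\qquad b(x)=C^+_{\tau(x)}q(x),\\
k(x,y)=b(x)^\top q(y)\,I_{\{\tau(x)<\tau(y)\}},\\
K\varphi(y)=\int k(x,y)\varphi(x)\,\mu(dx),\qquad |K|\varphi(y)=\int |k(x,y)|\varphi(x)\,\mu(dx).
\end{gather*}
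The innovation transform is $L\varphi=\varphi-K\varphi$.

The matrix $C_t$ is continuous and nonincreasing in $t$. Hence its range is nonincreasing, and its rank is right-continuous with at most $d$ jumps. For each rational $s$ we have $q\in\ran C_s$ a.e.\ on $\{\tau>s\}$. For all but finitely many $t$ there is a rational $s<t$ with $\ran C_s=\ran C_t$. Therefore, for almost every $x$,
\begin{equation}\label{eq:ran}
q(x)\in\ran C_{\tau(x)},\qquad C_{\tau(x)}b(x)=q(x).
\end{equation}

\begin{lemma}\label{lem-iso}
{\bf (i)} If $\varphi\in L^2(\mu)$ vanishes outside $\{|b|\le R\}$ for some $R$, then $\|L\varphi\|=\|\varphi\|$ and $L\varphi\perp V$.

{\bf (ii)} For every $t\in[0,1]$,
$$
\int_{\{\tau\le t\}}b^\top C_t\,b\,d\mu\le d,\qquad \int_{\{\tau>t\}}q^\top C_t^+q\,d\mu\le d .
$$
\end{lemma}

\begin{proof}
{\bf (i)} All integrals converge absolutely, and $\{\tau(x)=\tau(x')\}$ is a $\mu\otimes\mu$-null set. By \eqref{eq:ran},
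\begin{align*}
\|K\varphi\|^2&=\iint\varphi(x)\varphi(x')\,b(x)^\top C_{\tau(x)\vee\tau(x')}\,b(x')\,\mu(dx)\mu(dx')\\
&=2\iint_{\tau(x)<\tau(x')}\varphi(x)\varphi(x')\,b(x)^\top q(x')\,\mu(dx)\mu(dx')=2\langle K\varphi,\varphi\rangle .
\end{align*}
So $\|L\varphi\|=\|\varphi\|$. Also $\int qK\varphi\,d\mu=\int C_\tau b\varphi\,d\mu=\int q\varphi\,d\mu$.

{\bf (ii)} Let $\varphi$ vanish outside $D=\{\tau\le t,\ |b|\le R\}$. On $\{\tau>t\}$ we have $L\varphi=-q^\top\int b\varphi\,d\mu$, so (i) gives
$$
\Big|\int_DC_t^{1/2}b\,\varphi\,d\mu\Big|^2\le\|\varphi\|^2 .
$$
Thus each of the $d$ coordinates of $C_t^{1/2}b$ has norm at most one in $L^2(D,\mu)$. Sum their squared norms and let $R\to\infty$. The second integral in (ii) equals $\rank C_t$.
\end{proof}

\subsection{The Inequality}

\begin{theorem}\label{theo-H}
For every $(E,\mu,\tau)$ as above and every $q\in L^2(\mu;\R^d)$, the operator $|K|$ has norm at most $2d$ on $L^2(\mu)$. For each $d$, no smaller constant is valid for all $q$, even if $E=[0,1]$, $\tau(u)=u$ and $q_1\equiv1$.
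\end{theorem}

\begin{proof}
It suffices to show that, for strictly positive $f,g\in L^2(\mu)$,
\begin{equation}\label{eq:fg}
\iint f(x)|k(x,y)|g(y)\,\mu(dx)\mu(dy)\le d\,(\|f\|^2+\|g\|^2).
\end{equation}
Discard the null set on which \eqref{eq:ran} fails. The functions
$$
\alpha(t)=\int_{\{\tau\le t\}}f^2d\mu,\qquad\beta(t)=\int_{\{\tau\le t\}}g^2d\mu,\qquad\gamma=\alpha+\beta
$$
are continuous and strictly increasing. For $\tau(x)<\tau(y)$ define $t=t(x,y)$ by
\begin{equation}\label{eq:bal}
\gamma(t)=\alpha(\tau(x))+\beta(\tau(y)).
\end{equation}
Then $\tau(x)<t<\tau(y)$. In particular $q(y)\in\ran C_t$, so that
$$
b(x)^\top q(y)=\big(C_t^{1/2}b(x)\big)^\top(C_t^+)^{1/2}q(y).
$$
Consequently,
\begin{equation}\label{eq:amgm}
2f(x)|k(x,y)|g(y)\le g(y)^2\,b(x)^\top C_t\,b(x)+f(x)^2\,q(y)^\top C_t^+q(y).
\end{equation}

Fix $x$. The map $y\mapsto\beta(\tau(y))$ sends the measure $g^2d\mu$ to Lebesgue measure on $[0,\beta(1)]$. By \eqref{eq:bal}, the image of $g^2I_{\{\tau>\tau(x)\}}d\mu$ under $y\mapsto t(x,y)$ is therefore at most $d\gamma$ restricted to $(\tau(x),1)$. By Lemma \ref{lem-iso}(ii), the integral over $\{\tau(x)<\tau(y)\}$ of the first term on the right of \eqref{eq:amgm} is at most
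$$
\int_0^1\Big(\int_{\{\tau<t\}}b^\top C_t\,b\,d\mu\Big)d\gamma(t)\le \gamma(1)\,d.
$$
In the same way, for fixed $y$, the image of $f^2I_{\{\tau<\tau(y)\}}d\mu$ under $x\mapsto t(x,y)$ is at most $d\gamma$ restricted to $(0,\tau(y))$. So the integral of the second term is at most
$$
\int_0^1\Big(\int_{\{\tau>t\}}q^\top C_t^+q\,d\mu\Big)d\gamma(t)\le \gamma(1)\,d.
$$
Since $\gamma(1)=\|f\|^2+\|g\|^2$, this proves \eqref{eq:fg}. Sharpness is proved in the Appendix.
\end{proof}

\begin{corollary}\label{cor-iso}
For each $\varphi\in L^2(\mu)$ the integral $K\varphi(y)$ converges absolutely for almost every $y$, and $L$ is an isometry of $L^2(\mu)$ onto $V^\perp$.
\end{corollary}

\begin{proof}
By Theorem \ref{theo-H} and density, Lemma \ref{lem-iso}(i) extends to all $\varphi$. It remains to show that $g\perp V$ and $L^*g=0$ imply $g=0$. Put $v(t)=\int_{\{\tau>t\}}qg\,d\mu$. Then $v$ is continuous, $v(0)=0$, and $g=b^\top v(\tau)$ by Fubini's theorem. Suppose that $v(s)=0$ for some $s<1$. Since the rank is right-continuous, $\|C_t^+\|\le c$ on some interval $[s,s+\eta]$, and
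$$
\sup_{[s,s+\eta]}|v|\le c\int_{\{s<\tau\le s+\eta\}}|q|^2d\mu\ \sup_{[s,s+\eta]}|v| .
$$
For small $\eta$ this forces $v=0$ on $[s,s+\eta]$. By continuity $v\equiv0$, so $g=0$.
\end{proof}

\subsection{Continuity in $\pmb q$}

We say that $q_n\to q$ \emph{with stable rank} if $q_n\to q$ in $L^2(\mu;\R^d)$ and, for almost every $t$, $\rank C_{n,t}=\rank C_t$ for all $n$ beyond some $n(t)$. An index $n$ marks the objects built from $q_n$. The rank condition is automatic if $C_t$ is nonsingular for all $t<1$, or if $q_n=q$.

\begin{lemma}\label{lem-cont}
If $q_n\to q$ with stable rank, then $L_n\varphi\to L\varphi$ and $|K_n|\varphi\to|K|\varphi$ in $L^2(\mu)$ for every $\varphi\in L^2(\mu)$.
\end{lemma}

\begin{proof}
We have $C_{n,t}\to C_t$, and the pseudoinverse is continuous on matrices of a given rank. Hence $b_n\to b$ in measure. Put $D_n=\{|b_n|\vee|b|\le R\}$ and split the integral $\int|k_n(x,y)-k(x,y)|\,|\varphi(x)|\,\mu(dx)$. The part over $D_n$ is at most
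$$
R\,\|\varphi\|\,|q_n(y)-q(y)|+|q(y)|\int_{D_n}|b_n-b|\,|\varphi|\,d\mu ,
$$
which tends to zero in $L^2(\mu)$. By Theorem \ref{theo-H}, the other part has norm at most $4d\,\|\varphi I_{D_n^c}\|$. The upper limit of this is at most $4d\,\|\varphi I_{\{|b|>R-1\}}\|$. Let $R\to\infty$.
\end{proof}

\subsection{Functional Central Limit Theorem}

From now on the first coordinate of $q$, and of each $q_n$, equals $1$. Then $\int L\varphi\,d\mu=0$. For independent $U_1,U_2,\dots$ with law $\mu$, set
$$
w_n(\varphi)=\frac1{\sqrt n}\sum_{i=1}^nL\varphi(U_i),\qquad w_n(t)=w_n(I_{\{\tau\le t\}}).
$$
On $E=[0,1]$ with $\tau(u)=u$ this is \eqref{eq:w}. Let $W(\varphi)$ be the centered Gaussian process with covariance $\langle\varphi,\psi\rangle$.

Call a class $\cF\subset L^2(\mu)$ \emph{admissible} if
$$
\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\cF)}\,d\varepsilon<\infty ,
$$
where $N_{[\,]}(\varepsilon,\cF)$ is the least number of brackets $\{\varphi:l\le\varphi\le u\}$ with $\|u-l\|\le\varepsilon$ needed to cover $\cF$. For example, the indicators of the boxes $[0,u]\subset[0,1]^m$ form an admissible class for Lebesgue measure, and on this class $W$ is the Brownian sheet. Outer probability is understood where necessary.

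We use Theorem 19.28 of van der Vaart (1998), \cite{vdV}. It concerns classes $\{f_{n,\varphi}\}$ indexed by a totally bounded semimetric space, and assumes that:
\begin{itemize}
\item their envelopes $\Phi_n$ satisfy $\int\Phi_n^2d\mu=O(1)$ and $\int\Phi_n^2I_{\{\Phi_n>\varepsilon\sqrt n\}}d\mu\to0$ for all $\varepsilon>0$;
\item for every $\delta_n\downarrow0$, the bracketing integrals over $(0,\delta_n)$ tend to zero, and so does $\sup\|f_{n,\varphi}-f_{n,\psi}\|$ over pairs at distance less than $\delta_n$;
\item the covariances converge pointwise.
\end{itemize}
The conclusion is that the empirical processes converge in law, in the uniform metric, to a tight Gaussian process.

\begin{theorem}\label{theo-clt}
Let $q_n\to q$ with stable rank and let $\cF$ be admissible. Then $n^{-1/2}\sum_{i\le n}L_n\varphi(U_i)$, $\varphi\in\cF$, converges in law to $W$ in $\ell^\infty(\cF)$ and is asymptotically equicontinuous for the $L^2(\mu)$ distance. In particular, $w_n$ converges to $W$ for every square integrable $q$ with $q_1\equiv1$.
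\end{theorem}

\begin{proof}
The class $\cF$ is totally bounded and has an envelope $\Phi\in L^2(\mu)$. We may take all brackets between $-\Phi$ and $\Phi$. The function $\Phi_n=\Phi+|K_n|\Phi$ is an envelope of $L_n\cF$, and off the null set $\{\Phi_n=\infty\}$ all the integrals below converge absolutely. By Lemma \ref{lem-cont}, $\Phi_n$ converges in $L^2(\mu)$, which gives the envelope condition.

If $l\le\varphi\le u$, then pointwise
$$
|L_n\varphi-L_nl|\le(u-l)+|K_n|(u-l).
$$
By Theorem \ref{theo-H}, for all $n$,
$$
N_{[\,]}\big(2(2d+1)\varepsilon,L_n\cF\big)\le N_{[\,]}(\varepsilon,\cF).
$$
Finally, $L_n\varphi$ is centered and $\langle L_n\varphi,L_n\psi\rangle=\langle\varphi,\psi\rangle$. So the cited theorem applies. Convergence to a tight Gaussian process implies asymptotic equicontinuity for its standard deviation distance, which here is $\|\varphi-\psi\|$.
\end{proof}

\section{\bf The Kolmogorov bound}
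\label{sec-3}

For $\varphi\in L^2(\mu)$ put $H_\varphi=|\varphi|+|K||\varphi|$, and write $H=H_1$. By Theorem \ref{theo-H},
\begin{equation}\label{eq:Hphi}
\|H_\varphi\|\le(2d+1)\|\varphi\| .
\end{equation}
Let $e_1,e_2,\dots$ be independent symmetric signs, independent of everything else.

\begin{theorem}\label{theo-K}
Let $q\in L^2(\mu;\R^d)$ with $q_1\equiv1$, and let $\varphi\in L^2(\mu)$. Put $Z_n(\varphi)=\sup_{t\in[0,1]}|w_n(\varphi I_{\{\tau\le t\}})|$. For every $n$ and every convex nondecreasing $G:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:comp}
\E\,G\big(Z_n(\varphi)\big)\le2\,\E\,G\Big(\frac2{\sqrt n}\Big|\sum_{i=1}^ne_iH_\varphi(U_i)\Big|\Big).
\end{equation}
In particular, $\E Z_n(\varphi)^2\le8(2d+1)^2\|\varphi\|^2$.
\end{theorem}

The choice $\varphi=I_{\{\tau>T\}}$ gives \eqref{eq:K}.

\begin{proof}
For i.i.d.\ pairs $(Y_i,S_i)$ of real variables with $\E|Y_1|<\infty$,
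\begin{equation}\label{eq:sym}
\E\,G\Big(\sup_t\Big|\sum_{i=1}^n\big(Y_iI_{\{S_i\le t\}}-\E Y_iI_{\{S_i\le t\}}\big)\Big|\Big)\le2\,\E\,G\Big(2\Big|\sum_{i=1}^ne_iY_i\Big|\Big).
\end{equation}
Indeed, symmetrization gives the inner factor $2$. Then we condition on the pairs, order the terms by $S_i$ and apply L\'evy's inequality, which gives the outer factor.

Given $U_i=y$ with $0<H_\varphi(y)<\infty$, generate $(Y_i,S_i)$ as follows, independently over $i$. With probability $|\varphi(y)|/H_\varphi(y)$ put
$$
S_i=\tau(y),\qquad Y_i=H_\varphi(y)\sign\varphi(y).
$$
Otherwise draw $x$ with $\mu$-density proportional to $|k(x,y)\varphi(x)|$ and put
$$
S_i=\tau(x),\qquad Y_i=-H_\varphi(y)\sign\big(k(x,y)\varphi(x)\big).
$$
If $H_\varphi(y)=0$, put $Y_i=S_i=0$. Then $|Y_i|=H_\varphi(U_i)$ and
$$
\E\big(Y_iI_{\{S_i\le t\}}\,\big|\,U_i\big)=L(\varphi I_{\{\tau\le t\}})(U_i).
$$
These variables have mean zero. The conditional Jensen inequality and \eqref{eq:sym}, applied to $Y_i/\sqrt n$, give \eqref{eq:comp}. For the last assertion take $G(z)=z^2$ and use \eqref{eq:Hphi}.
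\end{proof}

\begin{theorem}\label{theo-md}
Suppose in addition that $\int\exp(\lambda H)\,d\mu<\infty$ for some $\lambda>0$. Then for all $n$ and $\varepsilon>0$,
\begin{gather*}
\Pp\Big(\sup_{t\in[0,1]}|w_n(t)|\ge\varepsilon\sqrt n\Big)\le4\exp(-n\delta_\varepsilon),\\
\delta_\varepsilon=\sup_{\lambda>0}\Big\{\lambda\varepsilon-\log\int\cosh(2\lambda H)\,d\mu\Big\}>0 .
\end{gather*}
Moreover, if $x_n\to\infty$ and $x_n=o(\sqrt n)$, then
$$
\lim_{n\to\infty}\frac1{x_n^2}\log\Pp\Big(\sup_{t\in[0,1]}|w_n(t)|\ge x_n\Big)=-\frac12 .
$$
\end{theorem}

\begin{proof}
With $G(z)=\exp(\lambda z)$, inequality \eqref{eq:comp} gives
\begin{equation}\label{eq:exp}
\Pp\big(Z_n(\varphi)\ge x\big)\le4\exp(-\lambda x)\Big(\int\cosh\frac{2\lambda H_\varphi}{\sqrt n}\,d\mu\Big)^n .
\end{equation}
The first bound follows. We have $\delta_\varepsilon>0$ because the logarithm in its definition is $O(\lambda^2)$ as $\lambda\to0$.

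The variable $LI_{\{\tau\le t\}}(U_1)$ is centered, has variance $t$ and is dominated by $H(U_1)$. By the scalar moderate deviation theorem \cite[Theorem 3.7.1]{DZ},
$$
x_n^{-2}\log\Pp\big(|w_n(t)|\ge ax_n\big)\to-\frac{a^2}{2t},\qquad a,t>0 .
$$
The case $t=a=1$ gives the lower bound. For the upper bound fix $\eta\in(0,1)$ and put $\varphi_j=I_{\{(j-1)/N<\tau\le j/N\}}$. Then
$$
\sup_t|w_n(t)|\le\max_{j\le N}|w_n(j/N)|+\max_{j\le N}Z_n(\varphi_j).
$$
Apply \eqref{eq:exp} with $x=\eta x_n$ and $\lambda=2x_n/\eta$. Since $H_{\varphi_j}\le H$ and $\lambda/\sqrt n\to0$, we obtain from \eqref{eq:Hphi}
$$
\varlimsup_{n\to\infty}x_n^{-2}\log\Pp\big(Z_n(\varphi_j)\ge\eta x_n\big)\le-2+\frac{8(2d+1)^2}{\eta^2N}\le-1
$$
for $N$ large. So the required upper limit is at most $-(1-\eta)^2/2$. Let $\eta\to0$.
\end{proof}

For the martingale \eqref{eq:M} we have $H(u)=1+\log\frac1{1-u}$. For the logistic location family, $V$ is spanned by $1$ and $u$, $|k(s,u)|\le4/(1-s)$, and $H(u)\le1+4\log\frac1{1-u}$. Theorem \ref{theo-md} applies in both cases.

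\section{\bf The proof of (\ref{eq:main})}
\label{sec-4}

Let $P_\theta$, with $\theta$ in an open set $\Theta\subset\R^r$, have densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. The observations $\xi_i$ are i.i.d.\ with law $P_{\theta_0}$. We abbreviate the index $\theta_0$ to $0$ and write $Pf=\int f\,dP$. The family is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell_0$, if
\begin{equation}\label{eq:dqm}
\sqrt{p_{\theta_0+h}}=\sqrt{p_0}+\tfrac12h^\top\dot\ell_0\sqrt{p_0}+o(|h|)\quad\text{in }L^2(\nu).
\end{equation}
In that case $P_0^n$ and $P_{\theta_n}^n$ are mutually contiguous whenever $\theta_n=\theta_0+O(n^{-1/2})$; see \cite[Chapters 6 and 7]{vdV}. We call the family \emph{regular} if \eqref{eq:dqm} holds at every point and $\theta\mapsto\dot\ell_\theta\sqrt{p_\theta}$ is continuous in $L^2(\nu)$.

\subsection{Rounded Estimators}

Let $\mu$ be Lebesgue measure on $E=[0,1]^m$, and let $\tau(u)=u_1$. We assume the following.
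\begin{itemize}
\item[{\bf (A1)}] The expansion \eqref{eq:dqm} holds.
\item[{\bf (A2)}] There are measurable maps $T_\theta$ into $E$ which send $P_\theta$ to $\mu$, and $T_\theta\to T_0$ in $P_0$-probability as $\theta\to\theta_0$.
\item[{\bf (A3)}] There are $q_\theta\in L^2(\mu;\R^d)$, with first coordinate $1$, such that $q_{\theta_n}\to q_0$ with stable rank whenever $\theta_n\to\theta_0$. The span $V_0$ of the coordinates of $q_0$ contains the coordinates of $u\mapsto\E(\dot\ell_0(\xi_1)\mid T_0\xi_1=u)$.
\end{itemize}
Define
$$
w_n^\theta(\varphi)=\frac1{\sqrt n}\sum_{i=1}^nL_\theta\varphi(T_\theta\xi_i),\qquad\widehat w_n=w_n^{\widehat\theta_n}.
$$
An integral that fails to converge absolutely may be given any value. The proofs show that this happens with probability tending to zero.

\begin{theorem}\label{theo-main}
Assume {\rm (A1)--(A3)}. Let $\widehat\theta_n$ take values in $\Theta\cap cn^{-1/2}\mathbb Z^r$ for a fixed $c>0$, and let $\sqrt n(\widehat\theta_n-\theta_0)$ be bounded in probability. Let $\cF$ be admissible.

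{\bf (i)} We have $\sup_{\cF}|\widehat w_n-w_n^{\theta_0}|\to0$ in probability, and $\widehat w_n$ converges in law to $W$ in $\ell^\infty(\cF)$.

{\bf (ii)} Suppose instead that the observations have a density $p_n'$ such that $\sqrt n(\sqrt{p_n'}-\sqrt{p_0})\to\frac12a\sqrt{p_0}$ in $L^2(\nu)$. Then the limit is $W(\varphi)+\langle L_0\varphi,\bar a\rangle$, where $\bar a$ is the $P_0$-conditional expectation of $a$ given $T_0$. The drift vanishes on all boxes $[0,u]$ if and only if $\bar a\in V_0$.
\end{theorem}

\begin{proof}
The maps $J_\theta\psi=(\psi\circ T_\theta)\sqrt{p_\theta}$ are isometries of $L^2(\mu)$ into $L^2(\nu)$. They satisfy
\begin{equation}\label{eq:J}
J_\theta\psi\to J_0\psi\quad\text{as }\theta\to\theta_0 .
\end{equation}
For continuous $\psi$ this follows from (A1) and (A2), and it extends to all $\psi$ by density.

{\bf (i)} The number of grid points within $M/\sqrt n$ of $\theta_0$ is bounded in $n$. So it suffices to prove that $\sup_\cF|w_n^{\theta_n}-w_n^{\theta_0}|\to0$ in probability for every deterministic sequence $\theta_n=\theta_0+h_n/\sqrt n$ with bounded $h_n$.

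Under $P_{\theta_n}^n$ the variables $T_{\theta_n}\xi_i$ are i.i.d.\ with law $\mu$. By Theorem \ref{theo-clt}, $w_n^{\theta_n}$ is then almost surely well defined, and it is asymptotically equicontinuous. By contiguity, under $P_0^n$ it is well defined with probability tending to one and is again asymptotically equicontinuous. So is $w_n^{\theta_0}$. As $\cF$ is totally bounded, it remains to treat a single $\varphi$.

Put $g_n=(L_{\theta_n}\varphi)\circ T_{\theta_n}$ and $g=(L_0\varphi)\circ T_0$. By Corollary \ref{cor-iso} and (A3),
$$
P_{\theta_n}g_n=0,\qquad P_0g=0,\qquad P_0(g\dot\ell_0)=0 .
$$
By Lemma \ref{lem-cont} and \eqref{eq:J}, $g_n\sqrt{p_{\theta_n}}\to g\sqrt{p_0}$ in $L^2(\nu)$. With $g^R=gI_{\{|g|\le R\}}$, write
\begin{align*}
w_n^{\theta_n}(\varphi)-w_n^{\theta_0}(\varphi)
={}&\frac1{\sqrt n}\sum_{i=1}^n\big(g_n-g^R+P_{\theta_n}g^R\big)(\xi_i)\\
&-\frac1{\sqrt n}\sum_{i=1}^n\big(g-g^R+P_0g^R\big)(\xi_i)-\sqrt n\,(P_{\theta_n}-P_0)g^R .
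\end{align*}
The first term is centered under $P_{\theta_n}^n$, with variance at most $P_{\theta_n}(g_n-g^R)^2$, which tends to $P_0(g-g^R)^2$. The second is centered under $P_0^n$, with variance at most $P_0(g-g^R)^2$. By \eqref{eq:dqm},
$$
\sqrt n\,(P_{\theta_n}-P_0)g^R=h_n^\top P_0(g^R\dot\ell_0)+o(1),
$$
and $P_0(g^R\dot\ell_0)\to0$ as $R\to\infty$. Let $R=R_n\to\infty$ slowly enough, and use contiguity for the first term. All three terms then tend to zero in $P_0^n$-probability. Theorem \ref{theo-clt}, applied to $w_n^{\theta_0}$, completes the proof of (i).

{\bf (ii)} These alternatives are contiguous to $P_0^n$, with log-likelihood ratio $n^{-1/2}\sum_i a(\xi_i)-\frac12P_0a^2+o_{\Pp}(1)$. So the equivalence in (i) and the equicontinuity persist. Le Cam's third lemma gives the drift $P_0(ga)=\langle L_0\varphi,\bar a\rangle$. The indicators of boxes span a dense subspace of $L^2(\mu)$, so the last assertion follows from Corollary \ref{cor-iso}.
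\end{proof}

Recall that the Rosenblatt transform \cite{Ros} of a law on $\R^m$ replaces each coordinate by its conditional distribution function given the preceding coordinates. For $m=1$ it is the distribution function.

\begin{corollary}\label{cor-reg}
Let $(p_\theta)$ be a regular family of Lebesgue densities on $\R^m$. Let $T_\theta$ be the Rosenblatt transform and $q_\theta=(1,\dot\ell_\theta\circ T_\theta^{-1})$. Suppose that at $\theta_0$ the matrix $C_t$ is nonsingular for each $t<1$. Then, for $\widehat\theta_n$ as in Theorem \ref{theo-main}, the process $\widehat w_n(I_{[0,u]})$ converges in law to the Brownian sheet in the uniform metric on $[0,1]^m$. For $m=1$ this is \eqref{eq:main}.
\end{corollary}

\begin{proof}
The $P_0$-mean of the $L^1$ distance between corresponding conditional densities of $P_\theta$ and $P_0$ is at most $2\int|p_\theta-p_0|$. This gives (A2). The conditional quantile functions invert $T_\theta$ almost surely under $P_\theta$. Hence $J_\theta q_\theta=(\sqrt{p_\theta},\dot\ell_\theta\sqrt{p_\theta})$. By regularity and \eqref{eq:J},
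$$
\|q_\theta-q_0\|=\|J_\theta q_\theta-J_\theta q_0\|\le\|J_\theta q_\theta-J_0q_0\|+\|J_0q_0-J_\theta q_0\|\to0 .
$$
Nonsingularity makes the rank stable, so (A3) holds.
\end{proof}

In a regular location-scale family on the line, $q_\theta$ can be taken independent of $\theta$. Theorem \ref{theo-main} then applies even if $C_t$ is singular, as it is for the Laplace family.

\subsection{The Likelihood Estimator without Rounding}

Now let the $p_\theta$ be positive Lebesgue densities on a common open interval $\mathcal I\subset\R$. Take $T_\theta=F_\theta$ and $q_\theta=(1,\dot\ell_\theta\circ F_\theta^{-1})$, and assume the following.
\begin{itemize}
\item[{\bf (B1)}] The function $\log p_\theta(x)$ is twice continuously differentiable in $(\theta,x)$. The Fisher information is finite and continuous in $\theta$. For $\theta$ near $\theta_0$ we have $\|\partial_\theta^2\log p_\theta(x)\|\le\Lambda(x)$, where $P_0\Lambda^2<\infty$.
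\item[{\bf (B2)}] At $\theta_0$ the matrix $C_t$ is nonsingular for each $t<1$.
\item[{\bf (B3)}] The sequence $\sqrt n(\widehat\theta_n-\theta_0)$ is bounded in probability, and the equation $\sum_{i\le n}\dot\ell_{\widehat\theta_n}(\xi_i)=0$ holds with probability tending to one.
\end{itemize}
By (B1) the family is regular. Indeed, \eqref{eq:dqm} follows from \cite[Lemma 7.6]{vdV}, and $\dot\ell_\theta\sqrt{p_\theta}$ is pointwise continuous with continuous $L^2$ norm.

\begin{theorem}\label{theo-mle}
Under {\rm (B1)--(B3)}, the convergence \eqref{eq:main} holds.
\end{theorem}

We first separate the estimator from the tail of the sample.

\begin{lemma}\label{lem-dec}
Under {\rm (B1)--(B3)} there are a point $z_0\in\mathcal I$, a cube $Q_0\subset\Theta$ centered at $\theta_0$, a constant $c_0$ and events $\Omega_n$ with $\Pp(\Omega_n)\to1$ such that
\begin{equation}\label{eq:dec}
\E\big[\Gamma(\widehat\theta_n)I_{\Omega_n}\big]\le c_0\,n^{r/2}\int_{Q_0}\E\,\Gamma(\theta)\,d\theta
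\end{equation}
whenever $\Gamma(\theta)\ge0$ is a jointly measurable function of $\theta$ and $(\xi_i\vee z_0)_{i\le n}$.
\end{lemma}

\begin{proof}
The vectors $\partial_x\dot\ell_0(x)$, $x\in\mathcal I$, span $\R^r$. Otherwise a nontrivial combination of the scores would be constant, contrary to (B2). So the map
$$
S_\theta(x_1,\dots,x_r)=\dot\ell_\theta(x_1)+\dots+\dot\ell_\theta(x_r)
$$
has, for $\theta=\theta_0$, an invertible Jacobian matrix $A$ at some point. Choose a compact box $B\subset\mathcal I^r$ around this point and a half-open cube $Q_0$ centered at $\theta_0$. Take them so small that the bound in (B1) holds on $Q_0$ and
$$
\|A^{-1}\partial_xS_\theta-\mathrm{Id}\|\le\tfrac12\quad\text{on }Q_0\times B .
$$
Then $S_\theta$ is injective on $B$, with Jacobian determinant bounded away from zero. Thus, given $(\xi_1,\dots,\xi_r)\in B$, the vector $S_\theta(\xi_1,\dots,\xi_r)$ has a density bounded by some $c_1$ that does not depend on $\theta\in Q_0$. Take $z_0\in\mathcal I$ larger than all coordinates of all points of $B$.

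Divide the sample into $\lfloor n/r\rfloor$ blocks of length $r$ and a remainder. Call a block good if it lies in $B$, and let $N$ be the number of good blocks. Let $\mathscr G$ be generated by the set of good blocks and by the observations outside them. Then $(\xi_i\vee z_0)_{i\le n}$ is $\mathscr G$-measurable. Given $\mathscr G$, the good blocks are i.i.d., each with the law of a block conditioned to lie in $B$.

By Bobkov and Chistyakov (2014), \cite{BC}, a sum of $N$ independent vectors in $\R^r$ with densities at most $c_1$ has density at most $c_1(e/N)^{r/2}$. This bound therefore holds for the conditional density of $\sum_{i\le n}\dot\ell_\theta(\xi_i)$ given $\mathscr G$, for each $\theta\in Q_0$.

Let $\Omega_n$ be the event on which $\widehat\theta_n\in Q_0$, the likelihood equation holds, and
$$
N\ge\frac{n\,P_0^r(B)}{2r},\qquad\sum_{i\le n}\Lambda(\xi_i)\le n(P_0\Lambda+1).
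$$
Then $\Pp(\Omega_n)\to1$. Let $Q$ be a dyadic subcube of $Q_0$ with side $s$ and center $\theta_Q$. On $\Omega_n\cap\{\widehat\theta_n\in Q\}$ we have
$$
\Big|\sum_{i\le n}\dot\ell_{\theta_Q}(\xi_i)\Big|\le n(P_0\Lambda+1)\sqrt r\,s .
$$
Hence, for every $D\in\mathscr G$,
$$
\Pp\big(D\cap\Omega_n\cap\{\widehat\theta_n\in Q\}\big)\le c_0\,n^{-r/2}(ns)^r\,\Pp(D)=c_0\,n^{r/2}|Q|\,\Pp(D).
$$
The sets $D\times Q$ form a semiring that generates the product $\sigma$-field. So this inequality between finite measures extends to that $\sigma$-field, and \eqref{eq:dec} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo-mle}]
We work on the scale of the observations and put $v_n(x,\theta)=w_n^\theta(F_\theta(x))$. By Theorem \ref{theo-clt}, $w_n^{\theta_0}$ converges to $W$ and is asymptotically equicontinuous. Also $\sup_x|F_{\widehat\theta_n}(x)-F_{\theta_0}(x)|\to0$ in probability. It therefore suffices to show that
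\begin{equation}\label{eq:goal}
\sup_{x\in\mathcal I}|v_n(x,\widehat\theta_n)-v_n(x,\theta_0)|\to0\quad\text{in probability.}
\end{equation}
Fix $M$ and put $\Theta_n=\{\theta:|\theta-\theta_0|\le M/\sqrt n\}$.

\smallskip
\emph{The bulk.} We show that, for each fixed $z\in\mathcal I$,
\begin{equation}\label{eq:bulk}
\sup_{\theta\in\Theta_n}\sup_{x\le z}|v_n(x,\theta)-v_n(x,\theta_0)|\to0\quad\text{in probability.}
\end{equation}
Put $s_\theta=(1,\dot\ell_\theta)$ and
\begin{gather*}
a_\theta(y)=\Big(\int_{(y,\infty)}s_\theta s_\theta^\top dP_\theta\Big)^{-1}s_\theta(y)p_\theta(y),\\
\zeta_x^\theta(u)=I_{\{u\le x\}}-s_\theta(u)^\top\int_{-\infty}^{x\wedge u}a_\theta(y)\,dy ,
\end{gather*}
with $a_\theta=0$ outside $\mathcal I$. By regularity and (B2), the inverse matrices exist for $\theta$ near $\theta_0$ and converge uniformly in $y\le z$ as $\theta\to\theta_0$. Moreover $s_\theta p_\theta\to s_0p_0$ in $L^1$. Hence
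\begin{equation}\label{eq:a}
\int_{-\infty}^z|a_\theta-a_0|\,dy\to0 .
\end{equation}
With $\G_nf=n^{-1/2}\sum_i(f(\xi_i)-P_0f)$, we have
\begin{equation}\label{eq:v}
v_n(x,\theta)=\G_nI_{(-\infty,x]}-\int_{-\infty}^xa_\theta(y)^\top\G_n\big(s_\theta I_{(y,\infty)}\big)dy+\sqrt n\,P_0\zeta_x^\theta .
\end{equation}

The proof of \eqref{eq:sym} gives $\E\sup_y|\G_n(fI_{(y,\infty)})|^2\le8P_0|f|^2$. So $\sup_y|\G_n(s_0I_{(y,\infty)})|$ is bounded in probability, and
$$
\Delta_n(\theta)=\sup_y\big|\G_n\big((s_\theta-s_0)I_{(y,\infty)}\big)\big|
$$
has second moment at most $8M^2P_0\Lambda^2/n$ for each $\theta\in\Theta_n$. Moving $\theta$ by $\eta/\sqrt n$ changes $\Delta_n$ by at most $\eta\big(n^{-1}\sum_i\Lambda(\xi_i)+P_0\Lambda\big)$. Using an $\eta/\sqrt n$-net of $\Theta_n$, whose size is bounded in $n$, we get $\sup_{\Theta_n}\Delta_n\to0$ in probability. Together with \eqref{eq:a}, this handles the integral in \eqref{eq:v}.

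For the last term of \eqref{eq:v} we use $P_\theta\zeta_x^\theta=0$ to write
$$
\sqrt n\,P_0\zeta_x^\theta=-\int\zeta_x^\theta\big(\sqrt{p_\theta}+\sqrt{p_0}\big)\cdot\sqrt n\big(\sqrt{p_\theta}-\sqrt{p_0}\big)\,du .
$$
Both $s_\theta\sqrt{p_\theta}$ and $s_\theta\sqrt{p_0}$ tend to $s_0\sqrt{p_0}$ in $L^2$. By \eqref{eq:a}, the first factor tends to $2\zeta_x^{\theta_0}\sqrt{p_0}$ in $L^2$, uniformly in $x\le z$. By \eqref{eq:dqm}, the whole expression equals $-\sqrt n(\theta-\theta_0)^\top P_0(\zeta_x^{\theta_0}\dot\ell_0)+o(1)$, uniformly in $x\le z$ and $\theta\in\Theta_n$. The expectation here is zero by Corollary \ref{cor-iso}. This proves \eqref{eq:bulk}.

\smallskip
\emph{The tail.} For $z\in\mathcal I$ with $z\ge z_0$, put
$$
R_n(z,\theta)=\sup_{t\ge F_\theta(z)}\big|w_n^\theta\big(I_{(F_\theta(z),t]}\big)\big| ,
$$
with the value $\infty$ if one of the integrals involved fails to converge absolutely. An observation $\xi_i\le z$ contributes zero to this process. So $R_n(z,\theta)$ is a jointly measurable function of $\theta$ and $(\xi_i\vee z_0)_{i\le n}$. By Theorem \ref{theo-K}, for every $\theta$ and $\varepsilon>0$,
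$$
P_\theta^n\big(R_n(z,\theta)>\varepsilon\big)\le8(2d+1)^2\varepsilon^{-2}\big(1-F_\theta(z)\big).
$$
For each $\eta>0$ there is $\delta>0$ such that, for all large $n$, all $\theta\in\Theta_n$ and all events $D$, the bound $P_\theta^n(D)\le\delta$ implies $P_0^n(D)\le\eta$. Otherwise a subsequence would contradict contiguity. Since $F_\theta(z)\to F_{\theta_0}(z)$, it follows that
\begin{equation}\label{eq:tail}
\lim_{z\uparrow\sup\mathcal I}\ \varlimsup_{n\to\infty}\ \sup_{\theta\in\Theta_n}\Pp\big(R_n(z,\theta)>\varepsilon\big)=0 .
\end{equation}
Apply Lemma \ref{lem-dec} with $\Gamma(\theta)=I_{\{\theta\in\Theta_n,\ R_n(z,\theta)>\varepsilon\}}$. It gives
$$
\Pp\big(\widehat\theta_n\in\Theta_n,\ R_n(z,\widehat\theta_n)>\varepsilon\big)\le\Pp(\Omega_n^c)+c_0(2M)^r\sup_{\theta\in\Theta_n}\Pp\big(R_n(z,\theta)>\varepsilon\big),
$$
where $c_0$ and $\Omega_n$ do not depend on $z$.

The supremum in \eqref{eq:goal} is at most the supremum over $x\le z$ plus $R_n(z,\widehat\theta_n)+R_n(z,\theta_0)$. Let $n\to\infty$, then $z\uparrow\sup\mathcal I$, and then $M\to\infty$. By \eqref{eq:bulk}, \eqref{eq:tail} and (B3) we obtain \eqref{eq:goal}.
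\end{proof}

\subsection{An Example}
\label{sec-4.3}

Let $p_\theta=\theta f_1+(1-\theta)f_2$, $0<\theta<1$, where $f_1$ is the standard normal density and $f_2$ the standard Cauchy density. The score $(f_1-f_2)/p_\theta$ is smooth, bounded locally uniformly in $\theta$, and nonconstant on every half-line. Hence (B1) and (B2) hold, and Theorem \ref{theo-mle} applies to any estimator satisfying (B3).

The function $g=f_1/p_\theta=1+(1-\theta)\dot\ell_\theta$ lies in the span of $1$ and the score. By the Cauchy--Schwarz inequality,
$$
\rho\big(F_\theta(x)\big)^2\ge\frac{g(x)^2}{\int_x^\infty g^2\,dP_\theta}\sim\frac{2x}{p_\theta(x)},\qquad x\to\infty .
$$
So $\rho(F_\theta(x))p_\theta(x)\ge cx^{-1/2}$ for some $c>0$ and all large $x$, and the integral in \eqref{eq:rho} diverges.

\appendix

\section{\bf Sharpness of the constant $\pmb{2d}$}

Let $E=[0,1]$ with Lebesgue measure and $\tau(u)=u$. For $R>1$ take
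$$
q_j(u)=(1-u)^{\lambda_j-1/2},\qquad\lambda_j=\tfrac12R^{\,j-1},\qquad j=1,\dots,d,
$$
so that $q_1\equiv1$. The map $\varphi\mapsto e^{-x/2}\varphi(1-e^{-x})$ is a positivity preserving unitary map onto $L^2(0,\infty)$, and it sends $q_j$ to $e^{-\lambda_jx}$. In the new variable, $C$ equals $D_xAD_x$, where
$$
D_x=\operatorname{diag}(e^{-\lambda_jx}),\qquad A=\Big(\frac1{\lambda_i+\lambda_j}\Big)_{i,j\le d}.
$$
So $K$ becomes the operator with kernel $\kappa(y-x)I_{\{x<y\}}$, where
$$
\kappa(s)=\sum_{j=1}^dc_je^{-\lambda_js},\qquad Ac=(1,\dots,1)^\top .
$$
Testing on indicators of long intervals shows that the norm of $|K|$ is at least $\int_0^\infty|\kappa(s)|\,ds$.

The equations for $c$ say that $1-\sum_jc_j/(z+\lambda_j)$ vanishes at $\lambda_1,\dots,\lambda_d$. This rational function therefore equals $\prod_i(z-\lambda_i)/(z+\lambda_i)$. Comparing residues, we find
$$
\frac{|c_j|}{\lambda_j}=2\prod_{i\ne j}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}\xrightarrow[R\to\infty]{}2 .
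$$
The intervals $E_j=[R^{-1/2}/\lambda_j,\ R^{1/2}/\lambda_j)$ are disjoint, and
$$
\int_{E_j}\lambda_ie^{-\lambda_is}ds=\exp\big(-R^{\,i-j-1/2}\big)-\exp\big(-R^{\,i-j+1/2}\big)\xrightarrow[R\to\infty]{}I_{\{i=j\}} .
$$
Hence $\int_{E_j}|\kappa|\,ds\to2$ for each $j$, and the norm of $|K|$ tends to $2d$. This completes the proof of Theorem \ref{theo-H}. \qed

\begin{thebibliography}{99}

\bibitem{BCL} Baars, J.R., Can, S.U. and Laeven, R.J.A. (2025). Asymptotically distribution-free goodness-of-fit testing for point processes. arXiv:2503.24197.

\bibitem{Bai} Bai, J. (2003). Testing parametric conditional distributions of dynamic models. \emph{Rev. Econ. Statist.} {\bf 85}, 531--549.

\bibitem{Bil} Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

\bibitem{BC} Bobkov, S.G. and Chistyakov, G.P. (2014). Bounds on the maximum of the density for sums of independent random variables. \emph{J. Math. Sci.} {\bf 199}, 100--106.

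\bibitem{BD} Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.} {\bf 9}, 1--6.

\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

\bibitem{Dur} Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} {\bf 1}, 279--290.

\bibitem{GCP} Glover, K., Curtain, R.F. and Partington, J.R. (1988). Realisation and approximation of linear infinite-dimensional systems with error bounds. \emph{SIAM J. Control Optim.} {\bf 26}, 863--898.

\bibitem{HK} Haywood, J. and Khmaladze, E.V. (2008). On distribution-free goodness-of-fit testing of exponentiality. \emph{J. Econometrics} {\bf 143}, 5--18.

\bibitem{Kh81} Khmaladze, E.V. (1981). Martingale approach in the theory of goodness-of-fit tests. \emph{Theory Probab. Appl.} {\bf 26}, 240--257.

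\bibitem{Kh93} Khmaladze, E.V. (1993). Goodness of fit problem and scanning innovation martingales. \emph{Ann. Statist.} {\bf 21}, 798--829.

\bibitem{KK} Khmaladze, E.V. and Koul, H.L. (2009). Goodness-of-fit problem for errors in nonparametric regression: distribution free approach. \emph{Ann. Statist.} {\bf 37}, 3165--3185.

\bibitem{KS} Koul, H.L. and Stute, W. (1999). Nonparametric model checks for time series. \emph{Ann. Statist.} {\bf 27}, 204--236.

\bibitem{Lip} Liptser, R. (2009). Large deviations application to Billingsley's example. arXiv preprint.

\bibitem{Mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} {\bf 18}, 1269--1283.

\bibitem{Ros} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} {\bf 23}, 470--472.

\bibitem{STZ} Stute, W., Thies, S. and Zhu, L.-X. (1998). Model checks for regression: an innovation process approach. \emph{Ann. Statist.} {\bf 26}, 1916--1934.

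\bibitem{Ts} Tsigroshvili, Z. (1998). Some notes on goodness-of-fit tests and innovation martingales. \emph{Proc. A. Razmadze Math. Inst.} {\bf 117}, 89--102.

\bibitem{vdV} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
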